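\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\normone}[1]{\lVert #1\rVert_1}
\newcommand{\norminf}[1]{\lVert #1\rVert_\infty}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Majority Vote Can Be Debiased Only up to Four Workers:\\
Exact One-Bit Schemes and the Optimal Injected Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

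\begin{document}
\maketitle

\begin{abstract}
Majority vote over gradient signs is biased on heterogeneous data. The usual remedy is for each worker to add independent noise before taking the sign. We determine what this remedy can achieve. First, we classify all pairs of one-bit encoders and server rules whose expected output always has the sign of the average gradient. No regularity or symmetry is assumed, and only three families occur: linear, hyperbolic and trigonometric. It follows that majority vote can be debiased exactly if and only if there are at most four workers. For three or four workers, a tangent encoder does so. From five workers on, every choice of encoders leaves an error floor. Second, we find the best rate of majority vote over all common noise distributions and constant step sizes, both of which may depend on the horizon. With $n\ge5$ workers, dimension $d$ and $K$ rounds, this rate for the $\ell_1$ gradient norm is
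\[
\Theta\big(\sqrt{d/K}+d^{3/4}(nK)^{-1/4}+d^{7/9}n^{-1/3}K^{-2/9}\big).
\]
Sign-based variance reduction with a tangent encoder attains it, and the last term is absent for three or four workers. Finally, we show that no exactly debiased scheme with a one-bit broadcast gains from additional workers.
\end{abstract}

\section{Introduction}
We consider $n$ workers who seek a stationary point of the smooth, possibly nonconvex objective
\begin{equation}
f(x)=\frac1n\sum_{j=1}^n f_j(x),\qquad f_j(x)=\E_{\xi\sim\mathcal D_j}F_j(x;\xi),\qquad x\in\R^d,
\end{equation}
where the distributions $\mathcal D_j$ are unrelated. In signSGD with majority vote \citep{bernstein2018,bernstein2019}, each worker sends one bit per coordinate and the server returns the more frequent bit. The rule is cheap in both directions, and no deterministic binary aggregator is more robust to adversarial workers \citep{paz2026}. On heterogeneous data, however, the vote follows the median of the local gradients rather than their mean.

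\citet{chen2020} proposed to narrow this gap by injecting noise before the sign, and randomized signs have since become a standard tool \citep{jin2020,safaryan2021,sun2023,tang2024}. With a majority server, the known guarantees are slow or do not vanish. The bound of \citet{jin2020} is $O(d^{3/8}K^{-1/8})$ in the $\ell_2$-norm, as reported by \citet{jiang2025}. The variance-reduced method SSVR-MV \citep{jiang2024} and its momentum counterpart \citep{jiang2025} have the $\ell_1$ bound $O(\sqrt{d/K}+d/\sqrt n)$. The last two papers also study a randomized server. It has no floor, but its $\ell_2$ rate $O(d^{1/4}K^{-1/4})$ does not improve with $n$.

The work closest to ours is that of \citet{jiang2026}. They show that the floor is real: with three workers, uniform noise and exact gradients, the expected vote has a cubic bias that keeps SSVR-MV away from stationarity. They then abandon the vote and average compressed gradient increments instead.

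Their example leaves open whether the fault lies with the vote or with the noise. We show that the answer depends on the number of workers. With three workers it lies with the noise, because their cubic term is the one in the addition formula for the tangent. With five or more it lies with the vote.

\paragraph{Our contributions.}
\begin{itemize}
\item We classify all one-bit schemes whose expected broadcast always has the sign of the mean (Theorem~\ref{thm:class}). The encoders may be arbitrary and differ between workers, and the server rule may be arbitrary.
\item Majority vote belongs to such a scheme if and only if $n\le4$ (Corollary~\ref{cor:four}). For $n\ge5$ and any continuous, strictly increasing encoders, no processing of the majority bits can remove the floor (Theorem~\ref{thm:floor}).
\item We determine the round complexity of majority vote under the best common noise distribution and constant step size, up to absolute constants in all parameters (Theorems~\ref{thm:upper} and~\ref{thm:lower}). It has linear speedup down to accuracy of order $d/n$, well below the earlier floor $d/\sqrt n$. Beyond that point the rate exponent changes from $1/4$ to $2/9$.
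\item No exactly debiased scheme gains from additional workers (Theorem~\ref{thm:nospeed}). This explains the missing speedup of the randomized server.
\end{itemize}

\section{Assumptions}
Throughout, $n\ge3$. The letters $c,C$ and the notation $O(\cdot)$ in the proofs stand for positive absolute constants. We write $g_j(x;\xi)=\nabla F_j(x;\xi)$, use $\bar u$ for the mean of $u\in\R^n$, and let $\clip$ be the projection onto $[-1,1]$.

\begin{assumption}\label{ass:oracle}
We have $f(x_1)-\inf f\le\Delta$, and for all $j,x,y$,
\[
\E_\xi g_j(x;\xi)=\nabla f_j(x),\qquad \norminf{g_j(x;\xi)}\le G,\qquad
\E_\xi\norm{g_j(x;\xi)-g_j(y;\xi)}^2\le L^2\norm{x-y}^2 .
\]
\end{assumption}
\textbf{Remark:} This is the setting of SSVR-MV. All our negative results use exact gradients and convex local objectives.

\begin{definition}
A \emph{scheme} consists of encoders $\phi_1,\dots,\phi_n:\R\to[-1,1]$ and a server rule $A:\{-1,1\}^n\to[-1,1]$. On input $u\in\R^n$, the workers cast independent votes $q_j\in\{-1,1\}$ with $\E q_j=\phi_j(u_j)$. The server broadcasts $s\in\{-1,1\}$ with $\E[s\mid q]=A(q)$. The expected broadcast is
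\begin{equation}
P(u)=\sum_{q}A(q)\prod_{j=1}^n\frac{1+q_j\phi_j(u_j)}2 .\label{eq:P}
\end{equation}
The scheme is \emph{exact} if $\bar u\,P(u)>0$ for every $u\in(-1,1)^n$ with $\bar u\ne0$.
\end{definition}
\textbf{Remark:} A vote $\Sign(u_j+Z_j)$ with injected noise $Z_j$ corresponds to a nondecreasing encoder. Exactness asks only for the correct direction, so it is weaker than unbiasedness. It is unaffected by rescaling $A$, so the classification below also covers servers that broadcast real numbers.

\emph{Majority vote} is the rule $A(q)=\Sign(\sum_jq_j)$ with $\Sign(0)=0$, so ties are broken by a fair coin. We write $M(m)$ for its expected output when the votes have means $m_1,\dots,m_n$. The function $M$ is odd, nondecreasing in each variable, and strictly increasing on $(-1,1)^n$.

Algorithm~\ref{alg} combines a scheme with the estimator of \citet{cutkosky2019}. With linear encoders and majority vote it is SSVR-MV, apart from the initial batch. With exact gradients it has $v_t^j=\nabla f_j(x_t)$ for all $t$.

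\begin{algorithm}[ht]
\caption{Sign-based variance reduction with a given scheme}\label{alg}
\begin{algorithmic}[1]
\Require $x_1,K,B_0,\eta,\beta$ and a scheme.
\State Worker $j$ sets $v_1^j$ to the average of $B_0$ stochastic gradients at $x_1$.
\For{$t=1,\dots,K$}
\State If $t\ge2$, worker $j$ draws $\xi_t^j$ and sets $v_t^j=g_j(x_t;\xi_t^j)+(1-\beta)[v_{t-1}^j-g_j(x_{t-1};\xi_t^j)]$.
\State For each coordinate $k$, run the scheme on $(v_{t,k}^1/G,\dots,v_{t,k}^n/G)$ to obtain $s_{t,k}$.
\State Set $x_{t+1}=x_t-\eta s_t$.
\EndFor
\State \Return $x_\tau$, where $\tau$ is uniform on $\{1,\dots,K\}$ and independent of the run.
\end{algorithmic}
\end{algorithm}

\section{Schemes without an error floor}\label{sec:exact}
\subsection{The tangent encoder}
Let $h=\lfloor n/2\rfloor$ and $\alpha=1/(2h-1)$. For an amplitude $\lambda>0$, define
\begin{equation}
T_\lambda(u)=\frac{\tan(\lambda\sqrt\alpha\,u)}{\sqrt\alpha}.\label{eq:T}
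\end{equation}
Let $e_r$ be the $r$th elementary symmetric polynomial of $m$. For three workers, $M=\frac12(e_1-e_3)$. This is the identity from which \citet{jiang2026} derive their counterexample. For four workers, $M=\frac38(e_1-\frac13e_3)$. In both cases $M$ is a positive multiple of $\operatorname{Im}\prod_j(1+\mathrm i\sqrt\alpha\,m_j)$. Therefore
\begin{equation}
M\big(T_\lambda(u_1),\dots,T_\lambda(u_n)\big)
=\frac{a_n}{\sqrt\alpha}\cdot\frac{\sin(\lambda\sqrt\alpha\,n\bar u)}{\prod_j\cos(\lambda\sqrt\alpha\,u_j)},
\qquad a_3=\tfrac12,\quad a_4=\tfrac38 .\label{eq:exact34}
\end{equation}
Thus majority vote is exact with the encoder $\tan(\pi u/4)$ for $n=3$, and with $\sqrt3\tan(\pi u/6)$ for $n=4$. For three workers, it suffices to replace uniform noise on $[-1,1]$ by noise with density $\frac\pi8\sec^2(\pi z/4)$.

\subsection{Classification of exact schemes}
Let $S_\kappa$ solve $y''+\kappa y=0$ with $y(0)=0$ and $y'(0)=1$. Up to scaling, it is a sine, the identity or a hyperbolic sine, according to the sign of $\kappa$.

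\begin{theorem}\label{thm:class}
A scheme is exact if and only if there are $\kappa\le\pi^2/n^2$, $\gamma>0$ and positive functions $w_1,\dots,w_n$ on $(-1,1)$ such that
\begin{enumerate}
\item[(i)] $w_j$ and $w_j\phi_j$ are linearly independent solutions of $y''+\kappa y=0$ on $(-1,1)$, for each $j$;
\item[(ii)] $P(u)=\gamma\,S_\kappa(u_1+\dots+u_n)\big/\prod_jw_j(u_j)$ on $(-1,1)^n$.
\end{enumerate}
Moreover, any encoders that satisfy (i) for such a $\kappa$ have exactly one exact server rule, up to a positive factor.
\end{theorem}

Hence an odd encoder in an exact scheme is a multiple of $u$, $\tanh\lambda u$ or $\tan\lambda u$. In particular, no server rule makes Gaussian noise exact. Table~\ref{tab} gives examples.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Encoder $\phi(u)$ & Server rule $A(q)$ & Family\\
\midrule
$u$ & $\frac1n\sum_jq_j$ (the randomized server) & $\kappa=0$\\
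$\tanh\lambda u$ & $\ind{q=\one}-\ind{q=-\one}$ & $\kappa<0$\\
$2^{1+(u-1)/n}-1$ & $2\,\ind{q=\one}-1$ (veto) & $\kappa<0$\\
$\tan\lambda u$, $\ \lambda\le\pi/\max\{n,4\}$ & $\sqrt2\sin(\frac\pi4\sum_jq_j)$, $n$ odd & $\kappa>0$\\
\bottomrule
\end{tabular}
\caption{Exact schemes. The last rule takes the values $\pm1$ and depends only on the number of positive votes modulo four. For $n=3$ it coincides with majority vote.}\label{tab}
\end{table}

\textbf{Remark:} That a trilinear equation in three variables reduces to a sum, a product or the tangent addition law is classical in nomography \citep{docagne1921}. Deriving smoothness from a functional equation is also a standard technique \citep{aczel1966}. Theorem~\ref{thm:class} starts from a sign condition alone, holds for every $n\ge3$, and determines the server rule.

\subsection{The obstruction at five workers}
Since $S_\kappa(y+z)$ is a sum of two products, an exact server rule has rank at most two as a matrix, however the workers are split into two groups. This is what rules out larger majorities.

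\begin{corollary}\label{cor:four}
There are encoders that make majority vote exact if and only if $n\le4$. For $n\ge5$ this remains impossible with a biased tie-breaking coin. For $n\ge4$, the rule ``broadcast $+1$ if and only if at least $k$ votes are $+1$'' can be made exact only for the veto rules $k\in\{1,n\}$.
\end{corollary}

Exactness governs convergence. For an exact scheme, Theorem~\ref{thm:class} bounds $\bar uP(u)$ below by a positive multiple of $\bar u^2$ on each compact subcube. If gradients are exact and stay in such a subcube, the descent lemma gives the rate $K^{-1/4}$ with $\eta=K^{-1/2}$. The next theorem gives the converse.

\begin{theorem}\label{thm:floor}
Let $d=G=1$ and let gradients be exact.
\begin{enumerate}
\item[(a)] For every scheme that is not exact, there is a problem satisfying Assumption~\ref{ass:oracle} on which Algorithm~\ref{alg} has $\liminf_{K\to\infty}\E|f'(x_\tau)|>0$ whenever $\eta^2K$ stays bounded.
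\item[(b)] Let $n\ge5$, and use majority vote with encoders that are continuous and strictly increasing on $[-1,1]$. There are $b>0$ and two problems satisfying Assumption~\ref{ass:oracle}, with objectives $f$ and $\tilde f$, such that at every $x$ the broadcast has the same law in both problems and $|f'(x)|+|\tilde f'(x)|\ge b$.
\end{enumerate}
\end{theorem}
\textbf{Remark:} By (b), every method that sees only the majority bits has expected gradient norm at least $b/2$ on one of the two problems. This holds for any query points, memory and number of rounds.

\section{Convergence guarantees}\label{sec:rates}
A fixed encoder cannot work for $n\ge5$, but the encoder may be tuned to the target accuracy. A smaller amplitude reduces the bias and weakens the signal. The best possible balance is given by
\begin{equation}
K_\star(\epsilon)=\frac{dL\Delta}{\epsilon^2}\left[1+\frac1n\Big(\frac{dG}\epsilon\Big)^2+\frac{\ind{n\ge5}}{n^{3/2}}\Big(\frac{dG}\epsilon\Big)^{5/2}\right].\label{eq:Kstar}
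\end{equation}
In this section we assume $\epsilon\le c\min\{dG,\sqrt{dL\Delta}\}$ for a small absolute constant $c$. Up to this constant, larger accuracies are already met by $x_1$.

\subsection{The upper bound}
\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:oracle} hold. For sufficiently small absolute constants $c_0,c_1$, set
\[
\delta=\frac{c_0\epsilon}{dG},\quad
\lambda=\min\Big\{c_1,\ c_1(n\delta)^{1/4},\ \frac1{\delta\sqrt n}\Big\},\quad
\beta=\lambda\sqrt n\,\delta^2,\quad \eta=\frac{2G\beta}L,\quad B_0=\Big\lceil\frac1\beta\Big\rceil,
\]
omitting the middle entry of the minimum if $n\le4$. Run Algorithm~\ref{alg} with majority vote and the encoder $\phi(y)=T_\lambda(\clip(y/2))$. Then $\E\normone{\nabla f(x_\tau)}\le\epsilon$ whenever $K\ge CK_\star(\epsilon)$.
\end{theorem}
\textbf{Remark:} For fixed $L,\Delta,G$, this is the rate stated in the abstract. The last term of \eqref{eq:Kstar} is dominated by the second when $\epsilon\ge dG/n$. With uniform noise in place of the tangent encoder, the same proof gives only the exponent $1/5$ in place of $2/9$.

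\subsection{The matching lower bound}
\begin{theorem}\label{thm:lower}
Run Algorithm~\ref{alg} with majority vote, any common nondecreasing encoder and any step size. Both may depend on $n,d,L,\Delta,G,\epsilon$ and $K$. If $\E\normone{\nabla f(x_\tau)}\le\epsilon$ on every exact-gradient problem satisfying Assumption~\ref{ass:oracle}, then $K\ge cK_\star(\epsilon)$.
\end{theorem}
The noise may be asymmetric and may have atoms. The proof uses a configuration that needs five workers. A skewed triple with vote means $(-x,-x,y)$ is balanced at a certain value of $y$ when the other workers are indifferent. Now let two of the others have means $x$ and $-x$. Their inputs cancel, yet the balancing value of $y$ moves at order $x^5$. No encoder suits both situations.

At amplitude $\lambda$, this leaves a bias of order $\lambda^4/n$ per normalized coordinate, while the signal is proportional to $\lambda\sqrt n$. Keeping the bias below $\epsilon/(dG)$ produces the last term of \eqref{eq:Kstar}.

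\subsection{Exact schemes have no speedup}
\begin{theorem}\label{thm:nospeed}
Run Algorithm~\ref{alg} with any exact scheme and any step size. If $\E\normone{\nabla f(x_\tau)}\le\epsilon$ on every exact-gradient problem satisfying Assumption~\ref{ass:oracle}, then $K\ge c\,d^3G^2L\Delta/\epsilon^4$, for every $n$.
\end{theorem}
The $\ell_2$ rate $d^{1/4}K^{-1/4}$ of the randomized server \citep{jiang2025} gives $\ell_1$ accuracy $\epsilon$ in $O(d^3/\epsilon^4)$ rounds. It is therefore optimal among exact schemes in $d$, $n$ and $\epsilon$.

\textbf{Remark:} Our negative results concern independent votes and encoders that stay fixed during a run. Theorems~\ref{thm:lower} and~\ref{thm:nospeed} also use the constant step size of Algorithm~\ref{alg}. They do not cover shared randomness or methods that transmit other quantities, such as the increment method of \citet{jiang2026}, which has exponent $1/3$. Worker-dependent encoders cannot make a majority of five exact, but we do not know whether they can improve the exponent $2/9$.

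\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Proofs for exact schemes}
The \emph{mirror image} of a scheme has encoders $-\phi_j(-u)$ and rule $-A(-q)$. It corresponds to the substitution $x\mapsto-x$, and we use it to dispose of symmetric cases.

\subsection{Proof of Theorem~\ref{thm:class}}
If (ii) holds with $\kappa\le\pi^2/n^2$, the scheme is exact, because $S_\kappa(y)$ has the sign of $y$ for $|y|<n$.

Conversely, suppose the scheme is exact, and let $J=(-1,1)$. Choose any three workers, label them $1,2,3$, and set all other inputs to zero. By \eqref{eq:P},
\[
P=U(m_2,m_3)\,m_1+V(m_2,m_3),\qquad m_j=\phi_j(u_j),
\]
where $U$ and $V$ are affine in each variable. Call $(u_2,u_3)\in J^2$ \emph{admissible for} $z\in J$ if $u_2+u_3=-z$. For each $z$, the admissible values of $u_2$ form an open interval containing $0$.

\paragraph{The encoders are strictly monotone.}
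At a pair admissible for $z$, the function $U\phi_1(u)+V$ is negative for $u<z$ and positive for $u>z$. Hence $U\ne0$, and $-V/U$ strictly separates the values of $\phi_1$ to the left of $z$ from those to the right. Any two cut points lie between a common pair of inputs, so the same side has the larger values for every $z$. Thus $\phi_1$ is strictly monotone. The labels were arbitrary, so this conclusion, and each one below, holds for all workers.

\paragraph{The encoders are continuous.}
Given $z$, choose an admissible pair such that the monotone function $\phi_2$ is continuous at $u_2$. For small $t>0$, $P$ is positive at $(z+t,u_2,u_3)$ and negative at $(z+t,u_2-2t,u_3)$. Letting $t\downarrow0$ gives $U\phi_1(z+)+V=0$. In the same way, $U\phi_1(z-)+V=0$. So $\phi_1$ is continuous at $z$.

It follows that $P$ is continuous and vanishes when $\bar u=0$. With $Q=-V/U$, every admissible pair satisfies
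\begin{equation}
\phi_1(-u_2-u_3)=Q\big(\phi_2(u_2),\phi_3(u_3)\big),\label{eq:FE}
\end{equation}
and the denominator of $Q$ is nonzero there.

\paragraph{The encoders are smooth.}
Given $z$, choose an admissible pair such that $\phi_3$ is differentiable at $u_3$. This is possible because monotone functions are differentiable almost everywhere. Varying $u_3$ in \eqref{eq:FE} shows that $\phi_1$ is differentiable at $z$. We may therefore differentiate \eqref{eq:FE} in $u_3$ at zero:
\[
-\phi_1'(-u_2)=\frac{\partial Q}{\partial m_3}\big(\phi_2(u_2),\phi_3(0)\big)\,\phi_3'(0)\qquad(u_2\in J).
\]
Thus, if all encoders are $C^r$, then all are $C^{r+1}$. Hence they are $C^\infty$.

\paragraph{The encoders have a common constant Schwarzian.}
For fixed $u_3$, the map $Q(\cdot,\phi_3(u_3))$ is fractional linear. It is not constant, since $\phi_1$ is injective, so its derivative does not vanish. If $\phi_1'(z)=0$, differentiating \eqref{eq:FE} in $u_2$ would give $\phi_2'=0$ on the whole interval admissible for $z$. This contradicts strict monotonicity.

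The Schwarzian derivative $\mathcal S\phi=\phi'''/\phi'-\frac32(\phi''/\phi')^2$ is therefore defined. It is unchanged by composition with a fractional linear map, and it commutes with reflections and shifts of the argument. So \eqref{eq:FE} gives $\mathcal S\phi_1(z)=\mathcal S\phi_2(u_2)$ for admissible pairs. Taking $u_2=0$ shows that all the $\mathcal S\phi_j$ equal one constant, which we call $2\kappa$.

Put $w_j=|\phi_j'|^{-1/2}$. Direct differentiation gives $w_j''=-\frac12(\mathcal S\phi_j)w_j$ and $(w_j\phi_j)''=w_j''\phi_j$. As $\phi_j$ is not constant, (i) follows.

\paragraph{The expected broadcast.}
The function $W(u)=P(u)\prod_jw_j(u_j)$ is multilinear in the pairs $(w_j,w_j\phi_j)$. So it extends analytically to $\R^n$ and solves $y''+\kappa y=0$ in each variable. It vanishes on an open part of the hyperplane $\bar u=0$, hence on all of it.

As a function of $u_j$, it is therefore a multiple of $S_\kappa(\sum_iu_i)$. Thus all partial derivatives of $W/S_\kappa(\sum_iu_i)$ vanish where the quotient is defined. By analyticity, $W=\gamma S_\kappa(\sum_iu_i)$ for a constant $\gamma$. Exactness requires $\gamma S_\kappa>0$ on $(0,n)$, which means $\gamma>0$ and $\kappa\le\pi^2/n^2$.

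\paragraph{The server rule.}
Suppose (i) holds. By the addition formulas, $S_\kappa(\sum_ju_j)$ is multilinear in the pairs $(w_j,w_j\phi_j)$. So the right side of (ii) is a polynomial in the $\phi_j(u_j)$ that is affine in each of them. For small $\gamma$, its values on $\{-1,1\}^n$ define an exact rule. The encoders determine $\kappa$ through their Schwarzian, and they determine each $w_j$ up to scale because the Wronskian $w_j^2\phi_j'$ is constant. Hence (ii) determines this polynomial, and thus $A$, up to scale. \qed

\subsection{Proof of Corollary~\ref{cor:four}}
The cases $n=3,4$ follow from \eqref{eq:exact34}. The veto scheme of Table~\ref{tab} has $P(u)=2^{\bar u}-1$, and its mirror image gives the other veto rule.

Consider an exact scheme, and split the workers into $\{1,2\}$ and the rest. Since $S_\kappa(y+z)=S_\kappa(y)S_\kappa'(z)+S_\kappa'(y)S_\kappa(z)$, the kernel $P\big((u_1,u_2),(u_3,\dots,u_n)\big)$ has rank at most two. Each encoder takes at least two values, so the vote distributions of either group span all functions of that group's votes. By \eqref{eq:P}, the matrix $A\big((q_1,q_2),(q_3,\dots,q_n)\big)$ has rank at most two.

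Suppose $A(q)=A_k$ depends only on the number $k$ of positive votes, and that
\begin{equation}
A_{k-3}=A_{k-2}=A_{k-1}=y\ne0,\qquad A_k\ne y,\qquad\text{for some }3\le k\le n-1.\label{eq:pattern}
\end{equation}
Take rows with $0,1,2$ positive votes and columns with $k-3,k-2,k-1$ positive votes. The resulting minor is
\[
\det\begin{pmatrix}y&y&y\\y&y&A_k\\y&A_k&A_{k+1}\end{pmatrix}=-y(A_k-y)^2\ne0 .
\]
So no rule satisfying \eqref{eq:pattern} is exact. For majority vote with $n\ge5$ and any tie-breaking coin, the first $k$ with $A_k\ne-1$ lies in $[3,n-1]$, and \eqref{eq:pattern} holds. It also holds for every quota $3\le k\le n-1$. The quota $2$ is the mirror image of the quota $n-1$. \qed

\subsection{Proof of Theorem~\ref{thm:floor}}
(a) After mirroring if necessary, there is $u\in(-1,1)^n$ with $\bar u>0$ and $P(u)\le0$. Let $f_j'(x)=u_j$ for $x\ge-1$, and $f_j'(x)=\max\{-1,u_j+x+1\}$ otherwise. These functions are convex and $1$-smooth, and their average is bounded below.

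Start at $x_1=0$. Until it drops below $-1$, the iterate has nonnegative drift and steps of size $\eta$. By Kolmogorov's maximal inequality for its martingale part, it drops below $-1$ by time $t$ with probability at most $t\eta^2$. Hence $\E|f'(x_t)|\ge\bar u/2$ for all $t\le1/(2\eta^2)$. If $\eta^2K$ is bounded, this covers a fixed positive fraction of the rounds.

(b) Let $P$ be the expected majority vote. Then $|P(0)|<1$, so the rule $(A-P(0))/2$ satisfies \eqref{eq:pattern} and is not exact. After mirroring, there is $u\in(-1,1)^n$ with $\bar u>0$ and $P(u)\le P(0)$. Decreasing $u$ slightly makes the last inequality strict. By continuity, there is $b\in(0,\bar u]$ with $P(u)\le P(-b\one)$.

Let $u(t)$, $t\in[-1,1]$, be the piecewise linear path through $-\one$, $u$ and $\one$, parametrized by its mean. Both $P(u(t))$ and $P(t\one)$ increase continuously and strictly from $P(-\one)$ to $P(\one)$. So there is an increasing homeomorphism $\chi$ of $[-1,1]$ with $P(u(t))=P(\chi(t)\one)$.

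Define $t(x)$ by $t+\chi(t)=x$ for $|x|\le2$, and by $t(x)=\Sign(x)$ otherwise. Both $t(x)$ and $\chi(t(x))$ are nondecreasing and $1$-Lipschitz. Set
\[
f_j'(x)=u_j(t(x)),\qquad \tilde f_j'(x)=\chi(t(x)).
\]
These objectives are smooth and convex, and their averages are bounded below. They give the same expected broadcast, and hence the same law, at every $x$. If $t(x)\ge\bar u$, then $f'(x)\ge b$. Otherwise $P(\chi(t(x))\one)<P(u)\le P(-b\one)$, so $\tilde f'(x)<-b$. \qed

\section{The expected majority vote}
In this section $n\ge5$. For even $n$, the tie-breaking coin acts as an extra voter with mean zero. The Fourier expansion of the majority of $2h+1$ bits \citep[Theorem~5.19]{odonnell2014} then gives
\begin{equation}
M(m)=a_n\sum_{k=0}^h(-1)^k\alpha_k\,e_{2k+1}(m),\qquad
a_n=4^{-h}\binom{2h}h,\qquad \alpha_k=\binom hk\Big/\binom{2h}{2k}.\label{eq:fourier}
\end{equation}
Here $c\le a_n\sqrt n\le C$, and
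\[
\frac1n\le\alpha_1=\alpha\le\frac1{n-2},\qquad 3\alpha^2\le\alpha_2=\frac3{(2h-1)(2h-3)}\le\frac C{n^2}.
\]
Since $\binom{2h}{2k}\ge\binom hk^2$ and $h\ge n/3$, we also have $\alpha_k\le(3k/n)^k$. Write $p_r=\sum_jm_j^r$. The next lemma truncates \eqref{eq:fourier} uniformly in $n$.

\begin{lemma}\label{lem:expand}
There is an absolute constant $\omega_0>0$ such that the following hold when $\norminf m\le\omega\le\omega_0$.
\begin{enumerate}
\item[(a)] If $|p_1|\le\omega_0\sqrt n$, then $a_n/2\le\partial_jM(m)\le3a_n/2$ for all $j$.
\item[(b)] If $|p_1|\le\omega$, then
\begin{equation}
\frac{M(m)}{a_n}=p_1-\frac\alpha3p_3+\frac{\alpha_2}5p_5+p_2\Big(\frac\alpha2p_1-\frac{\alpha_2}6p_3\Big)+O\big(|p_1|^3+\omega^4|p_1|+\omega^7\big).\label{eq:E}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
First suppose only that $\norminf m\le\omega$ and $|p_1|\le\omega\sqrt n$. Fix $2\le r\le n$ and consider the complex circle $|z|=\rho=\sqrt{r/n}/(2\omega)$, so that $\omega\rho\le1/2$. Split $\sum_j\log(1+m_jz)$ into its even part $U$ and its odd part $V$. On the circle,
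\[
|U|\le n\omega^2\rho^2=r/4,\qquad
|V|\le|p_1|\rho+n\omega^3\rho^3=\rho\,(|p_1|+\omega r/4)\le r .
\]
The number $e_r$ is the coefficient of $z^r$ in $\exp(U+V)$. For odd $r$, it is also the coefficient of $z^r$ in $\exp(U)\sinh V$. Cauchy's estimate and $|\sinh V|\le|V|\exp|V|$ give
\[
|e_r|\le C^r\rho^{-r},\qquad\text{and}\qquad |e_r|\le C^r\rho^{1-r}(|p_1|+\omega)\quad\text{for odd }r.
\]
For $r\in\{2k,2k+1\}$ we have $\alpha_k\rho^{-2k}\le(6\omega^2)^k$. Hence, for all $k\ge1$,
\begin{equation}
\alpha_k|e_{2k}|\le(C\omega^2)^k,\qquad \alpha_k|e_{2k+1}|\le(C\omega^2)^k(|p_1|+\omega).\label{eq:coeff}
\end{equation}

For (a), we have $\partial_jM=a_n\sum_k(-1)^k\alpha_ke_{2k}(m')$, where $m'$ is $m$ with its $j$th entry set to zero. Apply \eqref{eq:coeff} to $m'$ with $\omega=2\omega_0$. For small $\omega_0$, the terms with $k\ge1$ sum to at most $1/2$ in absolute value.

For (b), by \eqref{eq:coeff} the terms with $k\ge3$ contribute $O(\omega^7)$ to $M/a_n$. Newton's identities give
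\begin{align*}
e_3&=\tfrac13p_3-\tfrac12p_1p_2+\tfrac16p_1^3,\\
e_5&=\tfrac15p_5-\tfrac16p_2p_3+\tfrac1{120}p_1\big(p_1^4-10p_1^2p_2+15p_2^2+20p_1p_3-30p_4\big).
\end{align*}
The last bracket is $O(n^2\omega^4)$, and $\alpha_2=O(n^{-2})$. This proves \eqref{eq:E}.
\end{proof}

Let $\ell=\lfloor n/5\rfloor$, so that $\ell\ge n/9$ and $1/9\le\alpha\ell\le1/3$. Let $m^0(x,y)\in\R^n$ consist of $\ell$ copies of $(-x,-x,y)$, padded with zeros. Let $m^1(x,y)$ consist of $\ell$ copies of $(-x,-x,y,x,-x)$, padded with zeros.

\begin{lemma}\label{lem:shift}
There is an absolute constant $x_*>0$ such that, for $0<x\le x_*$ and $i\in\{0,1\}$, the equation $M(m^i(x,y))=0$ has a solution $y_i(x)\in[x,3x]$ that is continuous in $x$, and
\[
y_1(x)-y_0(x)\ge c\,x^5/n .
\]
\end{lemma}
\begin{proof}
Both vectors have $p_1=\ell(y-2x)$, and they have the same $p_3$ and $p_5$. Restrict $y$ to the range $|p_1|\le x^3$, where $p_3=6\ell x^3+O(x^5)$. By \eqref{eq:E} with $\omega=3x$,
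\[
M(m^i(x,y))/a_n=p_1-2\alpha\ell x^3+O(x^5).
\]
Since $2\alpha\ell\le2/3$, this changes sign in that range when $x$ is small. By strict monotonicity the root is unique and continuous in $x$. At the root, $p_1=2\alpha\ell x^3+O(x^5)$.

Passing from $m^0$ to $m^1$ increases $p_2$ by $2\ell x^2$. Subtracting the two instances of \eqref{eq:E} at $y=y_0(x)$ gives
\[
\frac{M(m^1(x,y_0))}{a_n}=2\ell x^2\Big(\frac\alpha2p_1-\frac{\alpha_2}6p_3\Big)+O(x^7)
=-2\ell^2(\alpha_2-\alpha^2)x^5+O(x^7).
\]
We have $2\ell^2(\alpha_2-\alpha^2)\ge4/81$, so the right side is at most $-cx^5$. By Lemma~\ref{lem:expand}(a), the derivative of $M(m^1(x,y))/a_n$ in $y$ is at most $3\ell/2\le n$ in the range considered. The claim follows.
\end{proof}

\section{Proof of the upper bound}
Write $\Gamma=\lambda\sqrt n$, and apply $T_\lambda$ to vectors coordinatewise.

\begin{lemma}\label{lem:drift}
If $\lambda$ is below an absolute constant, then for every $u\in[-1,1]^n$,
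\[
M(T_\lambda(u))=\vartheta\,\clip(\Gamma\bar u)+R,\qquad\text{where}\quad c\le\vartheta\le C,\quad |R|\le C\,\ind{n\ge5}\,\Gamma\lambda^4/n .
\]
\end{lemma}
\begin{proof}
For $n\le4$ this follows from \eqref{eq:exact34}. Let $n\ge5$ and define $\Pi(t)=M\big(T_\lambda(u-\bar u\one+t\one)\big)$ for $|t|\le1$. On $[-3,3]$ we have $|T_\lambda|\le4\lambda$ and $\lambda\le T_\lambda'\le2\lambda$.

At $t=0$, the vote means satisfy
\[
0=\sum_j\frac{\arctan(\sqrt\alpha\,m_j)}{\sqrt\alpha}=p_1-\frac\alpha3p_3+O(n\alpha^2\lambda^5).
\]
Hence $p_1=O(\lambda^3)$, and \eqref{eq:E} gives $|\Pi(0)|\le Ca_n\lambda^5\le C\Gamma\lambda^4/n$.

If $\Gamma|t|\le\omega_0/4$, then $|p_1|\le O(\lambda^3)+2n\lambda|t|\le\omega_0\sqrt n$. In this range, Lemma~\ref{lem:expand}(a) gives $c\Gamma\le\Pi'(t)\le C\Gamma$. Also, $\Pi$ is nondecreasing and bounded by one in absolute value. So $\Pi(\bar u)-\Pi(0)=\vartheta\clip(\Gamma\bar u)$ with $c\le\vartheta\le C$. Take $R=\Pi(0)$.
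\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The parameters satisfy $\Gamma\delta\le1$, $\Gamma\le n$ and $\beta=\Gamma\delta^2\le1$.

\emph{Tracking error.} Let $r_t^j=(v_t^j-\nabla f_j(x_t))/(2G)$, and let $\bar r_t$ be its average over the workers. The difference $r_t^j-(1-\beta)r_{t-1}^j$ is the conditionally centered version of
\[
\frac{\beta g_j(x_t;\xi_t^j)+(1-\beta)[g_j(x_t;\xi_t^j)-g_j(x_{t-1};\xi_t^j)]}{2G}.
\]
Its second moment is at most $(2\beta^2dG^2+2L^2\eta^2d)/(4G^2)\le3\beta^2d$. These differences are conditionally independent across workers, and $\E\norm{r_1^j}^2\le\beta d$. Induction on $t$ gives
\begin{equation}
\E\norm{r_t^j}^2\le3\beta d,\qquad \E\norm{\bar r_t}^2\le3\beta d/n.\label{eq:track}
\end{equation}

\emph{One coordinate.} Fix a round and a coordinate $k$, and drop both indices. Let $y=\nabla_kf(x_t)/(2G)$ and $u_j=\clip(v^j/(2G))$. Since $|\nabla_kf_j|\le G$, clipping moves $v^j/(2G)$ by at most $(|r^j|-\frac12)_+\le\frac12(r^j)^2$. Therefore
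\[
\bar u=y+z,\qquad z=\bar r+\zeta,\qquad|\zeta|\le\frac1{2n}\sum_j(r^j)^2 .
\]
Put $H(y)=|y|\min\{1,\Gamma|y|\}$. If $|z|\le|y|/2$, then $y\clip(\Gamma\bar u)\ge H(y)/2$. Otherwise, $|y\clip(\Gamma\bar u)|\le6H(z)$ and $H(y)\le4H(z)$. In both cases, Lemma~\ref{lem:drift} gives
\[
y\,M(T_\lambda(u))\ge cH(y)-CH(z)-|y||R| .
\]
Here $H(y)\ge\Gamma\delta(|y|-\delta)$, because $\Gamma\delta\le1$. Also $H(z)\le4\Gamma\bar r^2+4|\zeta|$ and $|R|\le Cc_1^4\Gamma\delta$. For small $c_1$ we obtain
\begin{equation}
y\,M(T_\lambda(u))\ge c\,\Gamma\delta|y|-C\Big(\Gamma\delta^2+\Gamma\bar r^2+\frac1n\sum_j(r^j)^2\Big).\label{eq:onecoord}
\end{equation}
By \eqref{eq:track}, the expectation of the bracket, averaged over coordinates, is at most $7\beta$.

\emph{Descent.} The objective is $L$-smooth, so $f(x_{t+1})\le f(x_t)-\eta\langle\nabla f(x_t),s_t\rangle+L\eta^2d/2$. Given the history and the current estimates, each coordinate of $s_t$ has mean $M(T_\lambda(u))$. Sum over $t$, take expectations, divide by $2Gd\eta K$, and apply \eqref{eq:onecoord}:
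\[
c\,\Gamma\delta\,\frac{\E\normone{\nabla f(x_\tau)}}{2dG}\le\frac{L\Delta}{4dG^2\beta K}+C\beta .
\]
If $K\ge L\Delta/(dG^2\beta^2)$, the right side is at most $C\Gamma\delta^2$. Then $\E\normone{\nabla f(x_\tau)}\le CdG\delta\le\epsilon$ for small $c_0$. Finally,
\[
\frac{L\Delta}{dG^2\beta^2}=\frac{L\Delta}{dG^2\delta^2}\cdot\frac1{n\lambda^2\delta^2}
\le\frac{CL\Delta}{dG^2\delta^2}\Big(1+\frac1{n\delta^2}+\frac{\ind{n\ge5}}{n^{3/2}\delta^{5/2}}\Big)\le CK_\star(\epsilon).\qedhere
\]
\end{proof}

\section{Proofs of the lower bounds}
Throughout this section, Algorithm~\ref{alg} is assumed to reach accuracy $\epsilon$ on every exact-gradient problem. Put
\[
b=\frac{4\epsilon}{dG},\qquad\Delta_0=\frac{L\Delta}{dG^2}.
\]
By the restriction on $\epsilon$ in Section~\ref{sec:rates}, $b$ is below a small absolute constant and $\Delta_0\ge512b^2$.

\subsection{A weak signal forces many rounds}
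\begin{lemma}\label{lem:walk}
Let $u:[-b,b]\to[-1,1]^n$ have $2$-Lipschitz, nondecreasing coordinates and mean $\bar u(t)=t$. If $\mu\ge0$ and $P(u(t))\le\mu$ for all $t$, then
\[
\mu^2K\ge\frac{\Delta_0}{512\,b^2}=\frac{dL\Delta}{8192\,\epsilon^2}.
\]
\end{lemma}
\begin{proof}
Define scalar functions by $\hat f_j'(x)=u_j\big(b\clip(x/(2b))\big)$, and start at $x_1=\Delta_0/b$. These functions are convex and $1$-smooth, and their average $\hat f$ has initial gap at most $\Delta_0$. The objectives $f_j(x)=(G^2/L)\sum_k\hat f_j(Lx_k/G)$, with the rescaled starting point, satisfy Assumption~\ref{ass:oracle}.

After rescaling the step size, each coordinate follows a walk $x_{t+1}=x_t-\eta s_t$ with $s_t=\pm1$ and conditional mean $\E[s_t\mid x_t]\le\mu$. The accuracy guarantee says that $\E|\hat f'(x_\tau)|\le b/4$. Outside $I=(-2b,2b)$ we have $|\hat f'|=b$, so
\begin{equation}
\Pr(x_\tau\in I)\ge3/4 .\label{eq:inI}
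\end{equation}

\emph{Reaching $I$.} The martingale part of $\sum_{i<t}s_i$ has second moment at most $K$. Hence $\E(x_1-x_t)_+\le\eta(\mu K+\sqrt K)$ for $t\le K$. Since $x_1\ge4b$, \eqref{eq:inI} gives
\begin{equation}
\frac{3\Delta_0}{8b}\le\eta(\mu K+\sqrt K).\label{eq:reach}
\end{equation}

\emph{Staying in $I$.} If $\eta>4b$, every iterate in $I$ is preceded by one outside $I$, which contradicts \eqref{eq:inI}. So $\eta\le4b$. Let $V$ be a function with $V'(x)=(12b-|x-6b|)_+$. Then $0\le V'\le12b$, and the total increase of $V$ is $144b^2$. Also $V''=1$ on $(-6b,6b)$, and $V''\ge-1$ almost everywhere. Taylor's formula gives
\[
\E[V(x_{t+1})-V(x_t)\mid x_t]\ge-12b\eta\mu+\frac{\eta^2}2\big(\ind{x_t\in I}-\ind{x_t\notin I}\big).
\]
Summing over $t$ and using \eqref{eq:inI} yields $144b^2\ge K(\eta^2/4-12b\eta\mu)$. Hence $\eta\le48b(\mu+K^{-1/2})$.

Substituting into \eqref{eq:reach} gives $(\mu\sqrt K+1)^2\ge\Delta_0/(128b^2)\ge4$. Thus $\mu\sqrt K\ge1$, and $4\mu^2K\ge\Delta_0/(128b^2)$.
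\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Step 1: the vote has the correct sign outside a margin.}
We claim that, for $u\in[-1,1]^n$,
\begin{equation}
\bar u\ge b\ \Longrightarrow\ P(u)>0,\qquad \bar u\le-b\ \Longrightarrow\ P(u)<0.\label{eq:margin}
\end{equation}
Suppose $\bar u\ge b$ and $P(u)\le0$. The path $u(t)=-\one+\frac{1+t}{1+\bar u}(u+\one)$ is $2$-Lipschitz, has mean $t$, and lies coordinatewise below $u$ for $t\le b$. By monotonicity, Lemma~\ref{lem:walk} applies with $\mu=0$, which is a contradiction. The second implication is the mirror image.

To allow jumps of $\phi$, let $\mathcal G=\{(v,m):|v|<1,\ \phi(v-)\le m\le\phi(v+)\}$ be its completed graph. If $(u_j,m_j)\in\mathcal G$ for all $j$, then
\begin{equation}
\bar u>b\ \Longrightarrow\ M(m)>0,\qquad \bar u<-b\ \Longrightarrow\ M(m)<0.\label{eq:graph}
\end{equation}
For the first implication, lower all the $u_j$ slightly, so that their encoded means are at most $m_j$, and apply \eqref{eq:margin}. The second is symmetric. By \eqref{eq:margin} we also have $\phi(-b)<0<\phi(b)$. So $(z,0)\in\mathcal G$ for some $|z|\le b$.

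\paragraph{Step 2: the amplitude is small.}
Let $\sigma(v)=\max\{\phi(v),-\phi(-v)\}$. Fix an integer $i\ge4$ with $2^{1-i}\le x_*$, where $x_*$ is from Lemma~\ref{lem:shift}. Put $v_0=3^{-i}$, an absolute constant, and $x_0=\sigma(v_0)\le1$. We show that
\begin{equation}
x_0\le C(nb)^{1/4}\qquad\text{if }n\ge5.\label{eq:amp}
\end{equation}
This is trivial if $3nb>v_0$, so assume $3nb\le v_0$. In particular, $x_0>0$.

Let $v\in[v_0,1/9]$. The inputs $(v,v,-3v,z,\dots,z)$ and $(v,-2v,z,\dots,z)$ both have mean below $-b$. By \eqref{eq:graph} and \eqref{eq:fourier},
\[
2\phi(v)+\phi(-3v)\big(1-\alpha\phi(v)^2\big)<0,\qquad \phi(v)+\phi(-2v)<0 .
\]
These inequalities, their mirror images and monotonicity give
\[
\sigma(3v)\ge2\sigma(v),\qquad \phi(2v)\ge\sigma(v),\qquad\phi(-2v)\le-\sigma(v).
\]
Iterating the first shows that $x_0\le2^{1-i}\le x_*$ and $\sigma(9v_0)\ge4x_0$. By the other two, every $m\in[-3x_0,3x_0]$ is then a height of $\mathcal G$.

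After mirroring, assume $x_0=\phi(v_0)$. Choose a function $\psi$ on $[-3x_0,3x_0]$ with $(\psi(m),m)\in\mathcal G$ and $\psi(x_0)=v_0$. Any such function is nondecreasing. By \eqref{eq:graph},
\begin{equation}
M(m)=0\quad\Longrightarrow\quad\Big|\sum_j\psi(m_j)\Big|\le nb .\label{eq:linear}
\end{equation}

Let $0<x\le x_0$, and recall that $\ell\ge n/9$. Applying \eqref{eq:linear} to the zero vector gives $|\psi(0)|\le b$. Applying it to $\ell$ copies of $(x,-x)$, padded with zeros, gives $\psi(-x)=-\psi(x)+O(b)$. Applying it to the two vectors of Lemma~\ref{lem:shift} then gives
\begin{equation}
\psi(y_0(x))=2\psi(x)+O(b),\qquad \psi(y_1(x))=2\psi(x)+O(b).\label{eq:double}
\end{equation}

Since $y_0$ is continuous and $y_0(x_0/3)\le x_0$, every $y\in[x_0,y_0(x_0)]$ equals $y_0(x)$ for some $x\in[x_0/3,x_0]$. For each such $y$, Lemma~\ref{lem:shift}, \eqref{eq:double} and the monotonicity of $\psi$ give
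\[
\psi\big(y+cx_0^5/n\big)-\psi(y)\le Cb .
\]
The interval $[x_0,y_0(x_0)]$ has length at most $2x_0$, so $O(n/x_0^4)$ such steps cover it. Using \eqref{eq:double} once more,
\[
v_0=\psi(x_0)=\psi(y_0(x_0))-\psi(x_0)+O(b)\le Cnb/x_0^4 .
\]
This proves \eqref{eq:amp}.

\paragraph{Step 3: a small amplitude gives a weak signal.}
Now let $n\ge3$. We may assume $b\le v_0/8$. The nondecreasing function $\arcsin\phi$ increases by at most $\pi x_0$ on $[-v_0,v_0]$. The interval $[0,v_0]$ contains at least $v_0/(8b)$ non-overlapping intervals of length $4b$. So there is one, say $[v-2b,v+2b]$, such that $\arcsin\phi$ increases by at most $Cbx_0$ both on it and on its reflection.

Define $u(t)$ by giving $h$ workers the input $v+\frac n{2h}t$, another $h$ workers the input $-v+\frac n{2h}t$, and any remaining worker the input $0$. Since $n/(2h)\le3/2$, this is a path as in Lemma~\ref{lem:walk}.

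Two votes with means $\sin\theta$ and $\sin\theta'$, where $|\theta|,|\theta'|\le\pi/2$, have Hellinger affinity $\cos((\theta-\theta')/2)$. Affinities multiply over independent votes, and laws with affinity $B$ are at total variation distance at most $\sqrt{1-B^2}$. Hence
\[
|M(m)-M(m')|\le2\Big(1-\prod_j\cos^2\frac{\theta_j-\theta_j'}2\Big)^{1/2}\le\norm{\theta-\theta'},
\]
where $\theta=\arcsin m$ and $\theta'=\arcsin m'$. Since $P(u(-b))<0$ by \eqref{eq:margin}, we obtain
\[
P(u(t))\le\mu:=\min\{1,\ C\sqrt n\,b\,x_0\}\qquad(|t|\le b).
\]
By $x_0\le1$ and \eqref{eq:amp},
\[
\frac1{\mu^2}\ge c\Big(1+\frac1{nb^2}+\frac{\ind{n\ge5}}{n^{3/2}b^{5/2}}\Big).
\]
Lemma~\ref{lem:walk} now gives $K\ge cK_\star(\epsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:nospeed}}
By Theorem~\ref{thm:class}, $P(u)=\Lambda(u)S_\kappa(n\bar u)$, where $\Lambda(u)=\gamma/\prod_jw_j(u_j)$ is a product of positive functions of one variable. Since $\kappa\le\pi^2/n^2$,
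\begin{equation}
S_\kappa(y)\ge S_\kappa(n/6)\quad\text{for }y\in[n/6,2n/3],\qquad
|S_\kappa(nt)|\le7|t|\,S_\kappa(n/6)\quad\text{for }|t|\le1/6.\label{eq:Sk}
\end{equation}
For $\kappa\le0$ these follow from monotonicity and convexity on $[0,\infty)$. For $\kappa>0$, put $\theta=n\sqrt\kappa/6\le\pi/6$. They then follow from $4\theta\le\pi-\theta$ and $\sin\theta\ge3\theta/\pi$.

Let $z$ have $h$ entries equal to $1/2$, $h$ entries equal to $-1/2$, and any remaining entry zero. Take $|t|,|t'|\le1/6$. Between the vectors $z+t\one$ and $-z+t'\one$, exchange the coordinates at which $z=-1/2$, and call the results $u^+$ and $u^-$. Since $n/3\le h\le n/2$, both have coordinate sums of absolute value in $[n/6,2n/3]$. The bound $|P|\le1$, the product form of $\Lambda$ and \eqref{eq:Sk} give
\[
\Lambda(z+t\one)\,\Lambda(-z+t'\one)=\Lambda(u^+)\,\Lambda(u^-)\le S_\kappa(n/6)^{-2}.
\]
Take suprema over $t$ and $t'$ separately. For one $z'\in\{z,-z\}$, we have $\Lambda(z'+t\one)\le1/S_\kappa(n/6)$ for all $|t|\le1/6$. By \eqref{eq:Sk}, $|P(z'+t\one)|\le7|t|$ in this range. Lemma~\ref{lem:walk} with $\mu=7b=28\epsilon/(dG)$ gives $K\ge c\,d^3G^2L\Delta/\epsilon^4$. \qed

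\end{document}
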